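# SHARP CONSTANTS FOR CALIBRATION UNDER BEST-OF-N SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How miscalibrated can a predictor be at Best-of-$N$ budget $N$ if it is calibrated at budgets $1,\dots,K$? Recent work places the worst case for raw verifier scores between $\frac3{16}d_{K,N}$ and $d_{K,N}$, where $d_{K,N}$ is a Chebyshev approximation error. We show that the optimal replacement for $3/16$ is
$$\kappa_{\rm raw}=\max_{0\le c\le1/2}\{c+(1-2c)\sin(\pi c/2)\}=0.5181\ldots.$$
For each $K$, one raw-score model reaches this fraction of $d_{K,N}$ at all $N>K$, and no raw-score model exceeds the fraction $\kappa_{\rm raw}+O(N/K^2)$. Unrestricted predictors obey the same law with a strictly larger constant $\kappa\in(0.5218,0.5277)$, which we characterize by a concave maximization. The correction term has the exact order in both cases. When $N/K^2\to\infty$, the worst unrestricted error falls short of one by $(4+o(1))\lfloor(K+1)^2/4\rfloor/N$.

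## 1 INTRODUCTION

Best-of-$N$ sampling returns the highest-scoring of $N$ candidate answers, often with an estimate of the probability that it is right. Such an estimate is cheap to check on small pools, but it may be deployed on large ones, where the winner has a different distribution. How large an error can remain hidden from exact checks at the first $K$ pool sizes?

Anonymous (2026, Thm. 1) answers this up to a constant factor. The expected calibration error (ECE) at budget $N$ is at most an explicit number $d_{K,N}$, and one model that reports its raw score has error $\frac3{16}d_{K,N}$ for all $N>K$. Remark 1 of that paper obtains $\frac12d_{K,N}$ with a constant report. The bound $d_{K,N}$ is small when $N$ is small compared with $K^2$. In that range the worst case was therefore undetermined by a factor of $16/3$ for raw scores and $2$ for general predictors. We close both gaps, and doing so requires moving both the upper and the lower bounds.

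**Theorem (Informal; see Thm. 1 and Cor. 1).** *Uniformly in $N>K\ge1$, the largest ECE at budget $N$ of a raw score calibrated at budgets $1,\dots,K$ is*
$$\big(\kappa_{\rm raw}+\Theta(\min\{1,N/K^2\})\big)\,d_{K,N}.$$
*For arbitrary predictors the same holds with $\kappa>\kappa_{\rm raw}$. In each class, one model reaches at least the leading constant at all $N>K$ simultaneously.*

Far above the quadratic scale, $d_{K,N}$ is exponentially close to one. Thm. 2 shows that the true worst case approaches one only at rate $K^2/N$, and gives the leading coefficient.

The main tool for the lower bounds is a statistic of a candidate's relative rank that is exactly uniform at each of the first $K$ budgets. Any calibrated law of report and label can be laid out along this statistic, and a sine inequality (Lem. 3) quantifies its drift at every later budget. The upper bounds use information that the estimate $|Y-C|\le1$ discards: for a binary label $Y$, calibration determines the whole law of the residual given the report $C$.

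**Related Work.** The model, the reduction to $L^1$ polynomial approximation and the quadratic scale are due to Anonymous (2026). Our raw-score construction refines the additive embedding in Lemma 2 of that paper. Dorner et al. (2026) study how little small-budget Best-of-$N$ accuracies reveal about limiting accuracy. For pass@$k$, Singh and Singh (2026) compute sharp identified intervals from the Hausdorff moment problem, and Zhang et al. (2026) express the identification width through uniform approximation and characterize consistent estimation. Those two papers constrain the moments of one mixing distribution. Here every report value carries its own moment constraints, and all report values share the same rank distribution.

Each sublevel set of our statistic is an extremal set of the kind that solves Markov's $L$-problem of moments (Krein and Nudelman, 1977). Its endpoints come from the classical Padé approximants of a binomial function, which are ratios of Jacobi polynomials. We claim no novelty for these sets or for the auxiliary special-function identities. What we add is the comparison between the sets at every higher moment, and its use for calibration. We also use standard facts from Szegő (1975) and the Bohr–Favard inequality (Bohr, 1935; Favard, 1936).

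**Organization.** Sec. 2 fixes the model and defines the two constants. Sec. 3 proves the main theorem from two lemmas and a raw-score construction. Sec. 4 treats very large budgets, and Sec. 5 lists what remains open. The appendices contain the supporting proofs in full.

## 2 WORST-CASE CALIBRATION UNDER SELECTION

We work in the model of Anonymous (2026). Given a random prompt $X$, candidates are i.i.d. Each has a score $S\in[0,1]$, a label $Y\in\{0,1\}$, and a report $C\in[0,1]$ computed from its own features. At budget $N$ the highest score wins, with ties broken uniformly. We write $P_N,\mathbb E_N$ for the law of the winner, $\mathbb E=\mathbb E_1$, and $R=Y-C$.

**Definition 1 (Worst-case errors).** Put $\Delta_N=\mathbb E_NR$ and
$$\mathrm{ECE}_N(C)=\mathbb E_N\big|\mathbb E_N[R\mid C]\big|=\sup_{|h|\le1}\mathbb E_N[Rh(C)].$$
A predictor is *fully calibrated* at budget $n$ if $\mathrm{ECE}_n(C)=0$. Let $\mathcal E_{K,N}$ be the supremum of $\mathrm{ECE}_N(C)$ over models fully calibrated at $1,\dots,K$. Let $\mathcal E^{\rm raw}_{K,N}$ be the same supremum restricted to $C=S$.

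**Relative Ranks.** Let $U$ be the quantile of $S$ within its prompt, randomized at atoms by the tie-breaking variable. It is uniform on $[0,1]$ and independent of $X$. Given $X$, the score is a nondecreasing function of $U$. A candidate of rank $u$ wins with probability $u^{N-1}$, so
$$\mathbb E_Nf=\mathbb E[w_N(U)f],\qquad w_N(u)=Nu^{N-1}.$$
Full calibration at $1,\dots,K$ is thus equivalent to
$$\mathbb E[p(U)\,b(C)\,R]=0\quad\text{for all polynomials $p$ of degree $<K$ and all bounded measurable $b$.}\tag{1}$$

**The Chebyshev Bound.** Throughout, $M=K+1$, $\ell=\lfloor M^2/4\rfloor$ and $x=2u-1=\cos\theta$ with $\theta\in[0,\pi]$. Let $\mathsf U_K(x)=\sin M\theta/\sin\theta$ and $u_j=\cos^2(j\pi/2M)$ for $0\le j\le M$. Set
$$d_{K,N}=1+2\sum_{j=1}^K(-1)^ju_j^N,$$
which vanishes for $N\le K$. We abbreviate it to $d_N$ in proofs. Anonymous (2026, Thm. 1 and its proof) shows that the polynomial of degree $<K$ interpolating $w_N$ at $u_1,\dots,u_K$ has $L^1[0,1]$ error $d_{K,N}$, and hence that $\mathcal E_{K,N}\le d_{K,N}$.

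**Definition 2 (The two constants).** For a probability measure $\mu$ on $[0,1]$, draw $C\sim\mu$ and $Y\mid C\sim\mathrm{Bern}(C)$. Put $G_\mu(r)=\mathbb P(|Y-C|>r)$ and
$$J(\mu)=\int_0^1\sin\Big(\frac\pi2G_\mu(r)\Big)dr,\qquad \kappa=\max_\mu J(\mu),\qquad\kappa_{\rm raw}=\max_cJ(\delta_c).$$

The functional $J$ is concave, since $G_\mu$ is linear in $\mu$. For $c\le1/2$,
$$J(\delta_c)=J(\delta_{1-c})=c+(1-2c)\sin(\pi c/2).$$
This is largest at $c_*\approx0.415$, where it equals $0.5181\ldots$.

**Lemma 1 (Size of $\kappa$).** *The maximum defining $\kappa$ is attained, and*
$$0.5218<\frac{3+\sin(\pi/3)+\sin(\pi/10)}8\le\kappa\le\frac14+\frac{\pi}{8\sqrt2}<0.5277.$$

The proof is in App. A.1.

## 3 SHARP CONSTANTS AT SCALE

### 3.1 An Optimal Error Bound

**Theorem 1 (Sharp calibration extrapolation).** *Let $K\ge1$. If a predictor is fully calibrated at budgets $1,\dots,K$, then for all $N>K$,*
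$$\mathrm{ECE}_N(C)\le\Big(\kappa+\frac{5N}{6M^2}\Big)d_{K,N}.\tag{2}$$
*If moreover $C=S$, or $C$ is any nondecreasing function of $S$, then*
$$\mathrm{ECE}_N(C)\le\Big(\kappa_{\rm raw}+\frac{7N}{M^2}\Big)d_{K,N}.\tag{3}$$
*Conversely, there are two models that depend only on $K$, have continuous conditional score distributions, and are fully calibrated at $1,\dots,K$, with the following properties. In the first,*
$$\mathrm{ECE}_N(C)\ge\Delta_N\ge\kappa\,d_{K,N}\qquad\text{for all }N>K.\tag{4}$$
*In the second, $C=S$ and*
$$\mathrm{ECE}_N(S)\ge\kappa_{\rm raw}\,d_{K,N}\qquad\text{for all }N>K.\tag{5}$$

Taking $N=K+1\to\infty$ shows that $\kappa$ and $\kappa_{\rm raw}$ are the best absolute constants in all four inequalities.

The proof rests on two lemmas. The first bounds a weighted residual up to a term that calibration will almost cancel. It is proved in App. A.2.

**Lemma 2 (Pointwise bounds).** *Each $\mu$ has a continuous function $\varphi_\mu:[0,1]\to[0,\infty)$ with $\int_0^\pi\varphi_\mu(\sin\theta)\,d\theta=2J(\mu)$, such that the following hold for $y\in\{0,1\}$ and $c,t\in[0,1]$.*

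*(i) If $\mu$ maximizes $J$, then $\varphi_\mu(t)\ge t/2$, and for some continuous $b$ with $|b|\le1/2$,*
$$|y-c|\,t\le\varphi_\mu(t)+(y-c)b(c).$$

*(ii) The map $c\mapsto\varphi_{\delta_c}(t)$ is $3$-Lipschitz, and for some continuous $b$ with $|b|\le1$,*
$$|y-c|\,t\le\varphi_{\delta_c}(t)+(y-c)b(c).$$

The second supplies the rank statistic. It is proved in Apps. B.1–B.3.

**Lemma 3 (An invariant rank statistic).** *For each $K$ there is a statistic $T=T(U)\in[0,1]$ whose sublevel sets are, up to null sets, finite unions of intervals, with the following properties. Write $D_n(a)=P_n(T\le a)-a$ for $0<a<1$.*

*(i) $D_n(a)=0$ for $n\le K$.*

*(ii) For every $N>K$,*
$$D_N(a)+D_N(1-a)\ge s_K(a)\,d_{K,N},\qquad s_K(a)=\prod_{j=0}^{\lceil K/2\rceil-1}\Big(1-\frac{(1-2a)^2}{(2j+1)^2}\Big).$$

*(iii) $P_N(T\le a)\ge1-e^{-Na/\ell}$ for every $N$.*

The product formula for the cosine gives $s_K(a)\ge\sin\pi a$, strictly unless $a=1/2$.

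*Proof of Thm. 1.* **The interpolation envelope.** Let $e$ be $w_N$ minus its interpolant at $u_1,\dots,u_K$. Write $\mathsf h_m$ for the complete homogeneous symmetric polynomial of degree $m$. Newton's remainder formula gives
$$e(u)=Q(u)\,\mathsf U_K(x),\qquad Q(u)=N4^{-K}\mathsf h_{N-M}(u,u_1,\dots,u_K).$$
Thus $Q$ is nonnegative and nondecreasing in $u$. Eq. (13) below gives $d_N=M4^{-K}\mathsf h_{N-M}(1,u_1,\dots,u_K)$. Since $\|e\|_1=d_N$ and $|du|=\frac12\sin\theta\,d\theta$, we have
$$d_N=\frac12\int_0^\pi Q\,|\sin M\theta|\,d\theta,\qquad \frac{Q(1)}M=\frac N{M^2}\,d_N.\tag{6}$$
Displayed arguments of $Q$ always refer to the variable $u$.

By (1), $\mathrm{ECE}_N(C)\le\mathbb E[|e(U)|\,|R|]$. Apply either part of Lem. 2 with $t=|\sin M\theta|$, and put $r(U)=\mathbb E[Rb(C)\mid U]$. This gives
$$\mathrm{ECE}_N(C)\le\mathbb E\Big[\frac{Q}{\sin\theta}\,\varphi(|\sin M\theta|)\Big]+\frac12\int_0^\pi Q\,r\,d\theta,\tag{7}$$
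where $\varphi=\varphi_\mu$ in case (i) and $\varphi=\varphi_{\delta_C}$ in case (ii).

**The cancelled term.** Taking $p=\mathsf U_{j-1}(x)$ in (1) shows that $\int_0^\pi r\sin j\theta\,d\theta=0$ for $j\le K$. The odd $2\pi$-periodic extension of $r$ therefore has no frequencies of modulus below $M$. The same is true of its mean-zero primitive $\chi$.

The Bohr–Favard inequality states that a Lipschitz $2\pi$-periodic function with this property satisfies $\|\chi\|_\infty\le\frac\pi{2M}\|\chi'\|_\infty$. Here $\|\chi'\|_\infty\le\|b\|_\infty$. Integrating by parts and using the monotonicity of $Q$,
$$\frac12\Big|\int_0^\pi Q\,r\,d\theta\Big|\le Q(1)\|\chi\|_\infty\le\frac\pi2\|b\|_\infty\frac{Q(1)}M.\tag{8}$$

**Arbitrary reports.** Divide $[0,\pi]$ into the $M$ cells $[j\pi/M,(j+1)\pi/M]$, and let $\mu$ maximize $J$. The function
$$z(\theta)=\varphi_\mu(|\sin M\theta|)-\kappa|\sin M\theta|$$
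has integral zero on each cell and is at least $-(\kappa-\frac12)|\sin M\theta|$. Its primitive from $0$ thus vanishes at $\pi$ and has modulus at most $(2\kappa-1)/M$. Integration by parts bounds the first term of (7) by $\kappa d_N+(\kappa-\frac12)Q(1)/M$. Now (2) follows from (6), (8) and $\kappa-\frac12+\frac\pi4<\frac56$.

**Monotone reports.** Condition on $X$. Then $C$ is a monotone function of $\theta$, so its oscillations $\omega_j$ on the cells sum to at most one. Cell $j$ corresponds to $u\in[u_{j+1},u_j]$. Freezing $C$ at one of its values there and using Lem. 2(ii), we bound the cell's contribution to the first term of (7) by
$$\frac{Q(u_j)}{2M}\,(2\kappa_{\rm raw}+3\pi\omega_j).$$
Also $d_N\ge M^{-1}\sum_{j=1}^MQ(u_j)$ by (6). Summing over $0\le j\le K$, averaging over $X$ and adding (8), we obtain
$$\mathrm{ECE}_N(C)\le\kappa_{\rm raw}d_N+(\kappa_{\rm raw}+2\pi)\,Q(1)/M.$$
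This proves (3), since $\kappa_{\rm raw}+2\pi<7$.

**The lower bounds.** Fix $\mu$ and take the pair $(C,Y)$ of Def. 2. With probability $1/2$ replace it by $(1-C,1-Y)$. Then move any mass at $(1,1)$ to $(0,0)$. The resulting pair is calibrated, and its residual $R$ is symmetric with $\mathbb P(R>r)=G_\mu(r)/2$ for $r\ge0$. The pair is recovered from $R$ through
$$Y=\mathbf 1\{R>0\},\qquad C=Y-R.$$
Let $\varrho$ be the nonincreasing function that maps a uniform variable to the law of $R$.

Use one prompt, $S=U$ and $R=\varrho(T(U))$, and define $Y$ and $C$ by the last display. The report is then a function of the score. By Lem. 3(i), the model is fully calibrated at $1,\dots,K$. With $a(r)=G_\mu(r)/2$ and $D_N(0)=D_N(1)=0$,
$$\begin{aligned}\Delta_N&=\int_0^1\{P_N(R>r)-P_N(R<-r)\}\,dr\\&=\int_0^1\{D_N(a(r))+D_N(1-a(r))\}\,dr\ \ge\ d_N\int_0^1s_K(a(r))\,dr.\end{aligned}\tag{9}$$
The last integral is at least $J(\mu)$, which proves (4).

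For $\mu=\delta_{c_*}$, that integral equals $c_*+(1-2c_*)s_K(c_*/2)$. This is strictly larger than $\kappa_{\rm raw}$ and does not depend on $N$. App. B.4 converts this model into a raw-score model whose ECE is at least any prescribed fraction below one of (9), at all budgets at once. This proves (5). □

For example, Anonymous (2026) certifies ECE at most $0.05$ through budget $63$ when $K=16$. At $N=68$ we have $d_{16,68}<0.066$, and the factor in (2) is below $0.724$. The same assumptions therefore certify every budget through $68$.

### 3.2 The Correction Term

The term $N/M^2$ in Thm. 1 has the correct order.

**Corollary 1 (Two-sided expansion).** *With absolute implied constants, for all $N>K\ge1$,*
$$\frac{\mathcal E_{K,N}}{d_{K,N}}-\kappa\ \asymp\ \frac{\mathcal E^{\rm raw}_{K,N}}{d_{K,N}}-\kappa_{\rm raw}\ \asymp\ \min\Big\{1,\frac N{M^2}\Big\}.$$
*In particular, each ratio converges to its constant if and only if $N/K^2\to0$.*

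The upper estimates follow from Thm. 1 and $\mathcal E_{K,N}\le d_{K,N}$. The lower estimates retain one more term in the proof of Lem. 3(ii); see App. C.1.

## 4 EXTRAPOLATION BEYOND THE QUADRATIC SCALE

For large budgets, $1-d_{K,N}\le2e^{-\pi^2N/(4M^2)}$ (Anonymous, 2026, Thm. 7). The actual worst case stays much further from one.

**Theorem 2 (Large budgets).** *Let $N>K$ and $L=N/\ell>1$. Then*
$$\frac4L\Big(1-\frac1L\Big)^4\,\frac{L-2\log L}{L+2\log L}\ \le\ 1-\mathcal E_{K,N}\ \le\ \frac4{L+2}.$$
*Hence $\mathcal E_{K,N}=1-4/L+O(L^{-2}\log L)$ as $L\to\infty$, uniformly in $K$.*

An error near one requires the top ranks to carry an outcome that the report declares very unlikely. Calibration limits the supply of such outcomes, and $1/\ell$ measures how much of that supply can be placed near rank one. App. C.2 gives the proof.

## 5 CONCLUSION AND DISCUSSION

For $N=o(K^2)$, the worst-case calibration error is asymptotic to $\kappa_{\rm raw}d_{K,N}$ for raw scores and to $\kappa\,d_{K,N}$ for arbitrary predictors. Both expressions are lower bounds at every $N>K$. The constants differ because a raw score is monotone within a prompt and cannot follow the oscillations of the interpolation error.

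We have not found a closed form for $\kappa$ or the raw-score analogue of Thm. 2. The exact limit when $N/K^2$ tends to a positive constant also remains open. In that regime the bounds above determine both worst cases within a factor smaller than two.

## A PROOFS FOR THE CONSTANTS

### A.1 Proof of Lemma 1

If $\mu_k\to\mu$ weakly, the laws of $|R|$ converge weakly, so $G_{\mu_k}\to G_\mu$ almost everywhere. Thus $J$ is continuous on a compact set and has a maximizer.

For $\mu=\frac7{15}\delta_{1/2}+\frac8{15}\delta_{3/8}$, the function $G_\mu$ equals $1,\frac23,\frac15,0$ on the successive intervals cut out by $\frac38,\frac12,\frac58$. This gives the lower bound.

For any $\mu$, we have $\mathbb E[|R|\mid C]=2C(1-C)$ and $\mathbb E[R^2\mid C]=C(1-C)$. Hence
$$\mathbb E(4|R|-1)^2=1.\tag{10}$$
Let $t=\sin\theta$ with $\theta$ uniform on $[0,\pi]$, and realize $|R|$ as a nondecreasing function of $t$. Then $\mathbb E[t\,\mathbf 1\{|R|>r\}]=\frac2\pi\sin(\frac\pi2G_\mu(r))$. By Cauchy–Schwarz,
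$$\frac2\pi J(\mu)=\mathbb E[t|R|]=\frac14\mathbb Et+\frac14\mathbb E[t(4|R|-1)]\le\frac1{2\pi}+\frac1{4\sqrt2}.\qquad\square$$

### A.2 Proof of Lemma 2

Put $\xi(r)=\cos(\frac\pi2G_\mu(r))$, $\Xi(r)=\int_0^r\xi$, and
$$\varphi_\mu(t)=\int_0^1\{(t-\xi(r))_++\xi(r)G_\mu(r)\}\,dr.$$
The stated integral follows from $\int_0^\pi(\sin\theta-\xi)_+d\theta=2\sin(\frac\pi2G_\mu)-\pi\xi G_\mu$.

Let $b_\mu(c)=\Xi(1-c)-\Xi(c)\in[-1,1]$. Checking $y=0$ and $y=1$ gives
$$\Xi(|y-c|)=c\,\Xi(1-c)+(1-c)\,\Xi(c)+(y-c)b_\mu(c)=\int_0^1\xi G_{\delta_c}+(y-c)b_\mu(c).$$
Also $|y-c|\,t\le\int_0^1(t-\xi)_++\Xi(|y-c|)$. Together these give
$$|y-c|\,t\le\varphi_\mu(t)+(y-c)b_\mu(c)+\int_0^1\xi\,(G_{\delta_c}-G_\mu).\tag{11}$$

*Part (i).* The last integral in (11) is $2/\pi$ times the right derivative of $J((1-s)\mu+s\delta_c)$ at $s=0$. It is therefore nonpositive at a maximizer and can be dropped. Taking $c=1/2$ gives $\varphi_\mu(t)\ge t/2$.

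Let $b$ be $b_\mu$ truncated to $[-\frac12,\frac12]$. Suppose $b_\mu(c)>\frac12$. For $y=0$, truncation only enlarges the right side. For $y=1$, the required inequality holds because $(1-c)(t-\frac12)\le t/2\le\varphi_\mu(t)$. The case $b_\mu(c)<-\frac12$ is symmetric.

*Part (ii).* Use (11) with $\mu=\delta_c$, so that the last integral vanishes, and put $b(c)=b_{\delta_c}(c)$. Under $c\mapsto1-c$, the function $\varphi_{\delta_c}$ is unchanged and $b$ changes sign, so assume $c\le1/2$. With $v=\cos(\pi c/2)$ and $\Lambda=(t-v)_++cv$,
$$b(c)=(1-2c)v,\qquad\varphi_{\delta_c}(t)=ct+(1-2c)\Lambda.$$
We have $0\le2\Lambda\le t+|t-v|$, so $|t-2\Lambda|\le1$. Almost everywhere, $|\partial_c\Lambda|\le\cos(\pi c/2)+\frac\pi2\sin(\pi c/2)<2$. Hence $|\partial_c\varphi_{\delta_c}(t)|\le3$. □

## B EXTREMAL CONSTRUCTIONS

We use the following facts about the Jacobi polynomial $y=\mathsf P_n^{(\alpha,\beta)}$, where $\alpha,\beta>-1$ (Szegő, 1975, Ch. IV and §6.21).

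- It solves $(1-x^2)y''+\{\beta-\alpha-(\alpha+\beta+2)x\}y'+n(n+\alpha+\beta+1)y=0$. In particular, $2y'(1)/y(1)=n(n+\alpha+\beta+1)/(\alpha+1)$.
- The function $\psi=\sin^{\alpha+1/2}(\theta/2)\cos^{\beta+1/2}(\theta/2)\,y(\cos\theta)$ solves $\ddot\psi+V\psi=0$, where dots denote $\theta$-derivatives and
$$4V=(2n+\alpha+\beta+1)^2+\frac{1/4-\alpha^2}{\sin^2(\theta/2)}+\frac{1/4-\beta^2}{\cos^2(\theta/2)}.$$
- We have $y(1)=(\alpha+1)_n/n!$, and the leading coefficient depends only on $n$ and $\alpha+\beta$.
- The polynomials $y(-x)$ and $y'(x)$ are multiples of $\mathsf P_n^{(\beta,\alpha)}(x)$ and $\mathsf P_{n-1}^{(\alpha+1,\beta+1)}(x)$, respectively.
- The zeros are simple and lie in $(-1,1)$. Each decreases in $\alpha$ and increases in $\beta$ (Markov's theorem).

### B.1 Nested Sets of Ranks

Fix $a\in(0,1)$ and put $\nu=1-a=\frac12+\tau$. Let $\nu'=\nu$ for even $K$ and $\nu'=\nu-1$ for odd $K$. Define
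$$f=\mathsf P^{(-\nu,\nu')}_{\lceil K/2\rceil},\qquad g=\mathsf P^{(\nu,-\nu')}_{\lfloor K/2\rfloor}.$$
Let $\Pi_a(x)$ be the multiple of $fg$ with leading coefficient $2^K$.

The associated functions $\psi_f,\psi_g$ solve the same equation $\ddot\psi+V\psi=0$, because $2n+\alpha+\beta+1=M$ for both. They have different exponents at $\theta=0$, so their Wronskian is a nonzero constant. In particular, $f$ and $g$ have no common zero. We have
$$\psi_g/\psi_f=(1-u)^\nu u^{-\nu'}g/f,\qquad\psi_f\psi_g=\tfrac12fg\sin\theta.$$
Let $v_1>\dots>v_K$ be the zeros of $\Pi_a$ in the variable $u$. Taking the logarithmic derivative of $\psi_g/\psi_f$ in $u$ gives, for a constant $\gamma_a$,
$$\frac\nu{u-1}-\frac{\nu'}u+\sum_{j=1}^K\frac{\epsilon_j}{u-v_j}=\frac{\gamma_a}{u(u-1)\Pi_a(x)}.$$
Here $\epsilon_j=1$ at zeros of $g$ and $\epsilon_j=-1$ at zeros of $f$. The residues on the right alternate in sign, and the residue at $1$ is $\nu>0$. Therefore $\epsilon_j=(-1)^j$ and $\gamma_a=\nu\,\Pi_a(1)$.

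Put $v_0=1$, $v_M=0$ and
$$A_a=\bigcup_{0\le j\le K,\ j\text{ even}}[v_{j+1},v_j],\qquad D_n(a)=\int_{A_a}w_n-a=\nu+\sum_{j=1}^K(-1)^jv_j^n.$$
Expanding the partial fractions at $u=\infty$ yields
$$\sum_{n\ge1}D_n(a)\,u^{-n}=\frac{\gamma_a}{(u-1)\Pi_a(x)}.\tag{12}$$
The right side is $O(u^{-M})$. Hence $D_n(a)=0$ for $n\le K$, and in particular $A_a$ has length $a$.

**Proof of Lem. 3(i) and (iii).** As $a$ increases, Markov's theorem moves the zeros of $f$ to the left and those of $g$ to the right. These are, respectively, the interior left and right endpoints of $A_a$. The sets $A_a$ therefore increase. Define $T(u)=\inf\{a:u\in A_a\}$, with $\inf\emptyset=1$. The set $\{T\le a\}=\bigcap_{a'>a}A_{a'}$ contains $A_a$ and has measure $a$. So the two definitions of $D_n$ agree, and (i) follows.

The formula for $2f'(1)/f(1)$ gives $\sum_{j\text{ odd}}(1-v_j)^{-1}=\ell/a$. Thus $v_1\le1-a/\ell$, and $P_N(T\le a)\ge1-v_1^N\ge1-e^{-Na/\ell}$. □

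**The normalizing constant.** At $a=1/2$ we have $V=M^2/4$, and $\psi_f,\psi_g$ are multiples of $\cos(M\theta/2)$ and $\sin(M\theta/2)$. So $\Pi_{1/2}=\mathsf U_K$, $\gamma_{1/2}=M/2$ and $D_n(1/2)=d_n/2$. Eq. (12) becomes
$$\sum_{n\ge1}d_nu^{-n}=\frac M{(u-1)\mathsf U_K(x)},\qquad\text{that is,}\qquad d_N=M4^{-K}\mathsf h_{N-M}(1,u_1,\dots,u_K).\tag{13}$$
The leading coefficients of $f$ and $g$ do not depend on $a$. Hence $\gamma_a$ is a fixed multiple of $(1-\nu)_{\lceil K/2\rceil}(\nu)_{\lfloor K/2\rfloor+1}$. Comparing with $a=1/2$,
$$\gamma_a=\frac M2\,s_K(a)\cdot\begin{cases}1,&K\text{ odd},\\1+2\tau/M,&K\text{ even}.\end{cases}\tag{14}$$

### B.2 An Expansion with Constant Signs

Call a polynomial *$\mathsf U$-positive* if it is a nonnegative combination of $\mathsf U_0,\dots,\mathsf U_{K-1}$. In terms of Gegenbauer polynomials, taken to be zero in negative degree, put
$$\Phi_l=\mathsf C^{(l+1)}_{K-2l},\qquad\Psi_l=\mathsf C^{(l+2)}_{K-2l-1}.$$
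Then $\Phi_0=\mathsf U_K$. All the other $\Phi_l$, and all $\Psi_l$, are $\mathsf U$-positive. Indeed, $\mathsf C_m^{(l+1)}$ is a positive multiple of the $l$th derivative of $\mathsf U_{m+l}$, and
$$\mathsf U_j'=2\sum_{0\le i<j/2}(j-2i)\,\mathsf U_{j-1-2i}.\tag{15}$$

**Lemma 4 (Signs of the expansion).** *Let $a=\frac12-\tau$ with $0<\tau<\frac12$. There are $\mathsf U$-positive polynomials $B_0,B_1$ such that*
$$\Pi_a=\mathsf U_K-B_0-B_1,\qquad\Pi_{1-a}=\mathsf U_K-B_0+B_1.$$
*For $K\ge2$, the polynomial $B_0-4\tau^2K^{-2}\Phi_1$ is also $\mathsf U$-positive.*

*Proof.* Primes denote $x$-derivatives. Define
$$\mathcal Ay=xy-(1-x^2)y',\qquad\mathcal Dy=(1-x^2)y''-3xy'+K(K+2)y.$$
For $z=y(\cos\theta)\sin\theta$, we have $\dot z=\mathcal Ay$ and $\ddot z+M^2z=\sin\theta\,\mathcal Dy$.

The polynomials $y_m=\mathsf C_m^{(\lambda)}$ satisfy (Szegő, 1975, §4.7)
$$(1-x^2)y_m''=(2\lambda+1)xy_m'-m(m+2\lambda)y_m,\qquad y_m'=2\lambda\,\mathsf C_{m-1}^{(\lambda+1)},$$
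$$xy_m'-my_m=y_{m-1}',\qquad xy_m'+(m+2\lambda)y_m=y_{m+1}'.$$
These give $\mathcal Ay_m'=m^2y_m-2\lambda y_{m-1}'$ and $\mathcal D\Phi_l=2l\{x\Phi_l'+(K+2)\Phi_l\}$. Consequently,
$$\begin{gathered}\mathcal D\Phi_l=2l\,\Psi_{l-1}',\qquad\mathcal A\Psi_l=\frac{(K-2l)^2}{2(l+1)}\Phi_l-2(l+1)\Phi_{l+1},\\ \mathcal A\mathcal D\Phi_l=(K-2l+1)^2\Phi_{l-1}'-4l(l+1)\Phi_l',\end{gathered}\tag{16}$$
where terms with index $-1$ are omitted. In the next two computations $\tau$ may have either sign.

**Even $K$.** Here $g(x)=\pm f(-x)$, so $\Pi_a$ is even. Write $\Pi_a=\sum_{l=0}^{K/2}p_l\Phi_l$, with $p_0=1$. The function $z=\Pi_a\sin\theta$ is a product of two solutions of $\ddot\psi+V\psi=0$, so $\dddot z+4V\dot z+2\dot Vz=0$. Since $4V=M^2-4\tau(1+\tau)/\sin^2\theta$, this equation reads
$$\mathcal A\mathcal D\Pi_a=-4\tau(1+\tau)\,\Pi_a'.$$
Comparing coefficients of $\Phi_l'$ by (16) gives
$$(K-2l-1)^2p_{l+1}=4(l-\tau)(l+1+\tau)\,p_l\qquad(0\le l<K/2).$$
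Hence, for $l\ge1$,
$$p_l=-c_l\,(\tau^2+l\tau)\prod_{i=1}^{l-1}(i^2-\tau^2),$$
where $c_l>0$ does not depend on $\tau$ and $c_1=4/(K-1)^2$.

**Odd $K$.** Put $\tilde f(x)=f(-x)$, so that $g$ is a multiple of $\tilde f'$. Up to a common factor, the odd and even parts of $\Pi_a$ in $x$ are
$$\Phi=\tfrac12(f\tilde f)',\qquad\Psi=\tfrac12(f\tilde f'-f'\tilde f).$$
The Jacobi equation gives
$$\ddot f+\tfrac14M^2f=-2\tau f',\qquad\ddot{\tilde f}+\tfrac14M^2\tilde f=2\tau\tilde f'.$$
Multiplying these by $\tilde f$ and $f$ and subtracting yields $\mathcal A\Psi=-2\tau\Phi$.

The same two equations show that $\dot f\dot{\tilde f}+\frac14M^2f\tilde f$ is constant. It follows that $(\partial_\theta^2+M^2)(f\tilde f)-4\tau\Psi$ is constant. Differentiating in $x$ yields $\mathcal D\Phi=2\tau\Psi'$.

Write $\Pi_a=\sum_{l=0}^{(K-1)/2}(p_l\Phi_l+q_l\Psi_l)$, with $p_0=1$. By (16), the two relations give $q_0=-4\tau/K^2$ and, for $1\le l\le(K-1)/2$,
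$$p_l=\frac\tau l\,q_{l-1},\qquad\frac{(K-2l)^2}{2(l+1)}\,q_l=2l\,q_{l-1}-2\tau p_l=\frac{2(l^2-\tau^2)}l\,q_{l-1}.$$
Thus $q_l$ is odd in $\tau$ and $p_l$ is even. Apart from $p_0$, all are negative when $\tau>0$. Also $p_1=-4\tau^2/K^2$ when $K\ge3$.

In both cases, take $B_0$ and $B_1$ to be the even and odd parts in $\tau$ of $\mathsf U_K-\Pi_a$. The formulas above give the required signs. □

### B.3 The Sine Inequality

*Proof of Lem. 3(ii).* The case $a=1/2$ is an equality, so by symmetry assume $a<1/2$. For power series in $1/u$, let $\succeq$ denote coefficientwise inequality.

The ratios $\rho_j=\mathsf U_{j-1}(x)/\mathsf U_j(x)$ satisfy $\rho_0=0$ and $\rho_{j+1}=1/(4u-2-\rho_j)$. By induction, they have nonnegative coefficients and no constant term. The same holds for the products $\mathsf U_j/\mathsf U_K$ with $j<K$, and hence for $\beta_i=B_i/\mathsf U_K$. The binomial theorem now gives
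$$(\beta_0+\beta_1)^k\succeq\pm(\beta_0-\beta_1)^k.$$
By (14), $\gamma_a\ge\gamma_{1-a}>0$ and $\gamma_a+\gamma_{1-a}=Ms_K(a)$. So every term of the sum
$$\frac{\gamma_a}{\Pi_a}+\frac{\gamma_{1-a}}{\Pi_{1-a}}=\frac1{\mathsf U_K}\sum_{k\ge0}\big\{\gamma_a(\beta_0+\beta_1)^k+\gamma_{1-a}(\beta_0-\beta_1)^k\big\}$$
has nonnegative coefficients. Keep the terms $k=0,1$, and multiply by $1/(u-1)\succeq0$. Eqs. (12) and (13) give
$$\sum_n\{D_n(a)+D_n(1-a)\}u^{-n}\ \succeq\ s_K(a)\,(1+\beta_0)\sum_nd_nu^{-n}.\tag{17}$$
Dropping $\beta_0$ proves the claim. □

### B.4 Realization by Raw Scores

Let $c=c_*$, and let $R(u)=\varrho(T(u))$ be the residual in (9) for $\mu=\delta_c$. That model reports $c$ on a set of ranks $H_0$ and $1-c$ on its complement $H_1$. After a change on a null set, both are finite unions of intervals. Put
$$r_0=R\,\mathbf 1_{H_0},\qquad r_1=-R\,\mathbf 1_{H_1}.$$
Both functions take values in $[-c,1-c]$, and calibration gives $\int w_nr_k=0$ for $n\le K$. Both can therefore serve as residuals for a score close to $c$. We encode the class $k$ in the fine structure of that score.

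Choose an integer $I$ and a nondecreasing function $i:[0,1]\to\{0,\dots,2I+1\}$ with $i(u)\equiv k\pmod 2$ on $H_k$. Fix an integer $m>\max\{6,2I\}$. The prompt consists of independent uniform variables $X_1\in\{0,\dots,m-1\}$ and $X_2\in[0,1-1/m]$. Each candidate draws an independent uniform $U$ and has
$$Z=2X_1+i(U)+X_2+U/m,\qquad C=S=c+Z/m^2\in[c,\,c+3/m].$$
Given the prompt, $S$ is strictly increasing in $U$. Its conditional distribution is thus continuous, and its relative rank is $U$.

For $k\in\{0,1\}$, let
$$\Gamma_k=\bigcup_{j=I}^{m-1}\big(2j+k+[1/m,\,1-1/m]\big).$$
For $z\in\Gamma_k$, the joint density of $(Z,U)$ at $(z,u)$ is $\mathbf 1_{H_k}(u)/(m-1)$. To see this, note that the parity of $\lfloor z\rfloor$ forces $u\in H_k$. For each such $u$, exactly one admissible pair $(X_1,X_2)$ produces $z$.

Draw the labels independently with
$$\mathbb P(Y=1\mid X,U)=S+(1-6/m)\sum_{k=0}^1\mathbf 1\{Z\in\Gamma_k\}\,r_k(U).$$
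This lies in $[0,1]$ because $c\le1/2$. For every budget $n$ and every bounded $h$,
$$\mathbb E_n[(Y-S)h(Z)]=\frac{1-6/m}{m-1}\sum_{k=0}^1\Big(\int_{\Gamma_k}h\Big)\Big(\int_0^1w_nr_k\Big).$$
Since $S$ and $Z$ determine each other,
$$\mathrm{ECE}_n(S)=\lambda_m\sum_{k=0}^1\Big|\int_0^1w_nr_k\Big|,\qquad\lambda_m=\frac{(1-6/m)(m-I)(1-2/m)}{m-1}.$$
This vanishes for $n\le K$. For every $n$ it is at least $\lambda_m\int w_nR$, because $R=r_0-r_1$. The factor $\lambda_m$ does not depend on $n$ and tends to one as $m\to\infty$. □

## C PROOFS FOR THE BUDGET DEPENDENCE

### C.1 Proof of Corollary 1

It remains to prove the lower estimates. We show that, for an absolute constant $c_0>0$ and $a=\frac12-\tau\in(0,\frac12)$,
$$D_N(a)+D_N(1-a)\ge\sin(\pi a)\big(1+c_0\tau^2\min\{1,N/M^2\}\big)\,d_N.\tag{18}$$

The factors of the cosine product omitted from $s_K$ give
$$\frac{s_K(a)}{\sin\pi a}\ge1+\tau^2\sum_{j\ge\lceil K/2\rceil}(j+\tfrac12)^{-2}\ge1+\frac{\tau^2}M.$$
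This proves (18) when $K=1$ or $N\le4M$. Assume now that $K\ge2$ and $N>4M$.

**The extra term.** We have $\Phi_1=\frac12\mathsf U_{K-1}'$. Eq. (15) and the recurrence $2x\mathsf U_j=\mathsf U_{j+1}+\mathsf U_{j-1}$ show that $8x\Phi_1-\mathsf U_K'$ is $\mathsf U$-positive. Since $1/x\succeq1/(2u)$, Lem. 4 gives
$$\beta_0\succeq\frac{\tau^2\,\mathsf U_K'}{4K^2u\,\mathsf U_K}.$$
By (13), $M/\mathsf U_K=\sum_n\eta_nu^{-n}$, where $\eta_n=d_{n+1}-d_n\ge0$. Hence
$$\beta_0\sum_nd_nu^{-n}\succeq\frac{\tau^2}{8K^2u(u-1)}\Big(-\frac{d}{du}\Big)\sum_n\eta_nu^{-n}.$$
The coefficient of $u^{-N}$ on the right is $\frac{\tau^2}{8K^2}\sum_{n<N-2}n\eta_n$.

**Its size.** Anonymous (2026, Eq. (29)) gives
$$d_n=4M\sum_{s=M,3M,5M,\dots}4^{-n}\binom{2n}{n+s}.$$
In passing from $n-1$ to $n$, each nonzero summand is multiplied by $n(n-\frac12)/(n^2-s^2)$. This is at least $n/(n-1)$ when $n\le2M^2/3$, so $d_n/n$ is nondecreasing in that range. For $k=\min\{N-2,\lfloor2M^2/3\rfloor\}>K$ we obtain
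$$\sum_{n<k}n\eta_n=\sum_{n=1}^{k-1}(d_k-d_n)\ge\frac{k-1}2\,d_k.$$
The weighted mean $\sum_{n<k}n\eta_n/\sum_{n<k}\eta_n$ is nondecreasing in its cutoff, and its denominator is $d_k$. Thus $\sum_{n<N-2}n\eta_n\ge\frac{k-1}2d_{N-2}$.

Finally, for $M$ variables $t_i\in[0,1]$, Euler's identity gives
$$(m+1)\mathsf h_{m+1}\le\sum_i\partial_i\mathsf h_{m+1}=\sum_i\partial_i(t_i\mathsf h_m)=(M+m)\mathsf h_m.$$
By (13), $d_{n+1}\le\frac n{n-K}d_n$ for $n>K$, so $d_N\le4d_{N-2}$. Since $k-1$ is at least a constant multiple of $\min\{N,M^2\}$, (17) now yields (18).

**Conclusion.** Insert (18) in (9). For the raw-score class, also let $m\to\infty$ in App. B.4. The ratio to $d_N$ exceeds $J(\mu)$ by at least
$$\frac{c_0}4\min\{1,N/M^2\}\int_0^1\sin\Big(\frac\pi2G_\mu\Big)(1-G_\mu)^2\,dr.$$
If this integral were zero, $|R|$ would be constant and equal to $J(\mu)$. Eq. (10) would then force $J(\mu)\le1/2$. The integral is therefore positive for both maximizers, which do not depend on $K$ or $N$. □

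### C.2 Proof of Theorem 2

**A model with large error.** Put $\varepsilon=2/(L+2)$ and $c(t)=\varepsilon e^{Lt/2}$, and define $t_0$ by $c(t_0)=1$. Then $t_0<1$ and $\int_0^{t_0}dt/c(t)=1$. Give each candidate an independent feature $T'$ with density $(1/c(t)-1)/(1-t_0)$ on $[0,t_0]$. With one prompt and $S=U$, set
$$(C,Y)=\begin{cases}(c(T),\,1),&T\le t_0,\\(c(T'),\,0),&T>t_0.\end{cases}$$
When $T$ is uniform, the report $c(t)$ occurs with label one at density $1$ and with label zero at density $1/c(t)-1$. By Lem. 3(i), the model is fully calibrated at $1,\dots,K$.

The residual equals $1-c(T)$ for $T\le t_0$ and is at least $-1$ otherwise. This lower bound is nonincreasing in $T$. By Lem. 3(iii), under $P_N$ the statistic $T$ is stochastically smaller than an exponential variable of rate $L$. Therefore
$$\Delta_N\ge\int_0^{t_0}(1-c(t))Le^{-Lt}dt-e^{-Lt_0}=(1-\varepsilon)^2-\varepsilon^2=1-\frac4{L+2}.$$

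**A polynomial concentrated at rank one.** Write $K-1=2k+\beta$ with $\beta\in\{0,1\}$, so that $\ell=(k+1)(k+1+\beta)$. The polynomials $\sqrt{2i+\beta+1}\,\mathsf P_i^{(0,\beta)}(x)$ are orthonormal for $u^\beta du$ on $[0,1]$. Their reproducing kernel at $u=1$ is
$$q=\sum_{i=0}^k(2i+\beta+1)\,\mathsf P_i^{(0,\beta)}(x).$$
It is a multiple of $\mathsf P_k^{(1,\beta)}$ (Szegő, 1975, §4.5). Its value at $u=1$ and its squared norm both equal $\ell$.

Hence $p=u^\beta q^2/\ell^2$ is nonnegative on $[0,1]$ and has degree $K-1$. As a function of $u$, it satisfies
$$p(1)=1,\qquad\int_0^1p=\frac1\ell,\qquad p'(1)=\beta+k(k+\beta+2)=\ell-1.$$
All its zeros $z_i$ lie in $[0,1)$. Thus $p(1-s)=\prod_i\{1-s/(1-z_i)\}$, with $\sum_i(1-z_i)^{-1}=\ell-1$. It follows that
$$1-\ell s\le p(1-s)\le1\qquad(0\le s\le1/\ell).\tag{19}$$

**The universal bound.** Take any model fully calibrated at $1,\dots,K$. Choose $h(C)\in\{-1,1\}$ attaining $\mathrm{ECE}_N(C)$. Let $(W,C')$ be $(Y,C)$ when $h(C)=1$ and $(1-Y,1-C)$ otherwise. Put $\zeta=1-W+C'$, so that
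$$\mathbb E[w_N(U)\zeta]=1-\mathrm{ECE}_N(C).$$
For $\eta>0$, (1) gives
$$\mathbb E\frac{p(U)W}{C'+\eta}=\mathbb E\frac{p(U)C'}{C'+\eta}\le\frac1\ell.$$
Since $\zeta=C'$ when $W=1$, letting $\eta\downarrow0$ gives $\mathbb E[p(U)W/\zeta]\le1/\ell$. When $W=0$ we have $\zeta\ge1$.

Take $s=2(\log L)/N<1/\ell$. By (19), $\mathbb E[p(U)\mathbf 1\{U\ge1-s\}/\zeta]\le1/\ell+s$. Cauchy–Schwarz and (19) now give
$$\big(1-\mathrm{ECE}_N(C)\big)\Big(\frac1\ell+s\Big)\ge\Big(\int_{1-s}^1\sqrt{w_Np}\Big)^2\ge(1-\ell s)\,\frac{4N}{(N+1)^2}\Big(1-(1-s)^{(N+1)/2}\Big)^2.$$
Here $(1-s)^{(N+1)/2}\le1/L$, $N/(N+1)\ge1-1/L$, and $\ell s=2(\log L)/L$. Substituting these gives the stated lower bound on $1-\mathcal E_{K,N}$. □
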